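\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}
\allowdisplaybreaks

\begin{document}

\title{An Actuation-Rate Theorem for Sparse Packetized Predictive Control of Disturbed Unstable Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how sparse the input of a disturbed plant can be for a given ultimate bound on its state. The plant is linear, stabilizable and exponentially unstable, and the disturbance ranges over a ball. Control packets cross a channel that drops at most $N-1$ of them in a row. Let $\gamma^\star(\sigma,N)$ be the smallest ultimate bound, per unit of disturbance, over all causal controllers that apply on average at most $\sigma\le1$ nonzero input entries per step. We prove that, for fixed $N$, $\gamma^\star$ is within constant factors of $M^{1/\sigma}$, where $M$ is the product of the moduli of the unstable eigenvalues. This holds for any number of inputs if no eigenvalue lies on the unit circle. Otherwise it holds up to a factor polynomial in $1/\sigma$. The upper bound is attained by a periodic linear controller, computed from a Riccati recursion with a threshold. We also find two regimes of data loss. If $\sigma N$ is at least twice the plant order, sparsity costs only a constant factor, provided that packets are acknowledged. If $\sigma N$ is small, then for almost every single-input plant, data loss multiplies $M^{1/\sigma}$ by $\rho^{(1+O(\sigma N))N}$, up to a factor polynomial in $1/\sigma$, where $\rho$ is the spectral radius.
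\end{abstract}

\section{Introduction}
A controller that reaches its actuator through a network must cope with lost messages. Packetized predictive control (PPC) does so by sending, at each step, a plan for the next $N$ inputs. The actuator follows the most recent plan that it has received \cite{quevedo2007,quevedo2011}.

A separate concern is to use the actuator as rarely as possible. This is the aim of maximum hands-off control \cite{nagahara2016}. That work also gives a continuous-time feedback scheme with a prescribed sparsity rate and proves its practical stability. Sparse actuator schedules that approximate the controllability Gramian are constructed in \cite{siami2021}. Event-based actuation whose quadratic cost is no worse than that of periodic actuation is designed in \cite{nishida2026}. A recent survey is \cite{ballotta2026}.

Sparse PPC addresses both concerns. For undisturbed plants, \cite{nagahara2014} gives stability conditions for packets obtained from $\ell^0$ and $\ell^1$-$\ell^2$ problems. Barforooshan, Nagahara and {\O}stergaard \cite{source} add bounded disturbances (see also \cite{barforooshan2022}). They derive ultimate bounds that grow with the disturbance amplitude. They also observe in simulation that larger disturbances make the $\ell^1$-$\ell^2$ packets less sparse, and they point to a trade-off between sparsity and performance. Their theorems do not bound the number of nonzero inputs, and they contain no converse. The trade-off itself is thus left undetermined.

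Some limits of a related kind are known. The data-rate theorem states that stabilization requires $\log_2M$ bits per step, where $M$ is the Mahler measure of the plant \cite{tatikonda2004,nair2004}. In \cite{pearson2017} it is refined for finite alphabets with one free symbol. A real-valued input is not limited to finitely many bits, however, and its timing conveys further information. For scalar disturbed plants, \cite{khojasteh2018} bounds the triggering rate of threshold policies by the growth rate divided by a logarithm of the error levels. For the $\ell_2$ gain, \cite{antunes2023} shows under regularity assumptions that event-triggered transmission cannot improve on periodic transmission in both gain and rate. There the input may be nonzero between transmissions. We know of no matching upper and lower bounds on the ultimate bound of a general unstable plant under a budget on nonzero inputs.

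This paper supplies such bounds. We consider stabilizable plants $(A,B)$ of order $n$ with spectral radius $\rho>1$ and disturbances in a ball. Let $\gamma^\star(\sigma,N)$ be the best ultimate bound per unit of disturbance when at most $\sigma$ nonzero input entries are applied per step on average. Below, $c$ and $C$ depend only on the plant.

The first contribution is a converse for all causal controllers (Theorem~\ref{th:lower}):
\[
\gamma^\star(\sigma,N)\ge cM^{1/\sigma}.
\]
The second contribution is a matching design (Theorem~\ref{th:upper}). If $\sigma\le1$ and $A$ has no eigenvalue on the unit circle, then
\[
\gamma^\star(\sigma,N)\le C\|A^N\|M^{1/\sigma}.
\]
Eigenvalues on the circle cost at most a further factor $\sigma^{-n}$. Both results allow several inputs, repeated eigenvalues and Jordan blocks. The design fixes the support of the input in advance. Hence, for fixed $N$ and no eigenvalue on the circle, choosing supports online can improve the worst-case bound by at most a constant factor.

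The third contribution concerns data loss, whose effect depends on $\sigma N$, the input budget per packet length. If $\sigma N\ge2n$, a controller that uses acknowledgments attains the order $\|A^N\|$ of the best dense controller (Theorem~\ref{th:dense}). If $\sigma N\le c$, then for almost every single-input plant the two penalties multiply (Theorem~\ref{th:joint}):
\begin{equation}\label{eq:joint}
\ln\gamma^\star(\sigma,N)=\frac{\ln M}{\sigma}+N\ln\rho+O\Big(\ln\frac1\sigma+\sigma N^2\Big).
\end{equation}
The term $\sigma N^2$ is not needed if the plant has a real unstable eigenvalue or only two unstable eigenvalues.

Section~II fixes the notation, and Section~III states the problem. Section~IV proves the converse, and Section~V presents the designs. Section~VI proves \eqref{eq:joint}. Section~VII works out an example, and Section~VIII concludes.

\section{Notation}
The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and $\Ball$ is the closed unit ball. The number of nonzero entries of $u$ is $\|u\|_0$. For $P\succ0$ we write $\|z\|_P=\sqrt{z^\top Pz}$, and $\lambda_{\min}(P)$ is the smallest eigenvalue of $P$. Sums of sets are Minkowski sums, and $y^+=\max\{y,0\}$. The inradius of a symmetric convex body $Z$ is the largest $r$ with $r\Ball\subseteq Z$. Time intervals contain integers only. The letters $c$ and $C$ denote positive constants that depend only on $(A,B)$ and may change from line to line.

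\section{PPC with a Sparsity Budget}
The plant is
\begin{equation}\label{eq:plant}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad \|w(k)\|\le W,
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^p$ and $W>0$. An eigenvalue is called unstable if its modulus exceeds one. We put
\[
M=\prod_{i=1}^n\max\{1,|\lambda_i(A)|\},\qquad h=\ln M .
\]

At time $k$ the controller sends a packet $U(k)=(u_0(k),\dots,u_{N-1}(k))$ with entries in $\R^p$. We set $l(k)=1$ if the packet is delivered and $l(k)=0$ if it is dropped. A delivered packet overwrites the buffer of the actuator. Thus $u(k)=u_{k-r}(r)$, where $r\le k$ is the latest delivery time.

\begin{assumption}
The pair $(A,B)$ is stabilizable, and the spectral radius $\rho$ of $A$ exceeds one. The sequence $l$ satisfies $l(0)=1$ and has at most $N-1$ consecutive zeros.
\end{assumption}

This assumption holds throughout. A \emph{controller} is any sequence of Borel maps
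\[
(x(0),\dots,x(k),l(0),\dots,l(k-1))\mapsto U(k).
\]
It may be nonlinear and time-varying, and it may use $W$ and the acknowledgments of earlier packets.

\begin{definition}
A controller \emph{achieves} $(\sigma,\gamma)$ if, for every $x(0)$ and all admissible $w$ and $l$,
\[
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\|u(k)\|_0\le\sigma,\qquad \limsup_{k\to\infty}\|x(k)\|\le\gamma W .
\]
The infimum of the $\gamma$ for which some controller achieves $(\sigma,\gamma)$ is denoted by $\gamma^\star(\sigma,N)$.
\end{definition}

By scaling we take $W=1$. Every achievable $\gamma$ is at least one, since $w(k)$ can be aligned with $Ax(k)+Bu(k)$.

A change of basis splits off the unstable modes:
\begin{equation}\label{eq:z}
z(k+1)=Fz(k)+Gu(k)+v(k),\qquad z=\Pi x\in\R^m,\quad v=\Pi w .
\end{equation}
Here $G=[g_1\ \cdots\ g_p]$, the pair $(F,G)$ is reachable, and $|\det F|=M$. We choose the basis so that
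\begin{equation}\label{eq:expand}
\|F^{-1}\|\le e^{-a_0}\quad\text{for some }a_0>0 .
\end{equation}
We also scale $\Pi$ so that it has a right inverse of norm at most one. Then every sequence $v(k)\in\Ball$ is produced by an admissible $w$.

\section{A Lower Bound for All Controllers}
The usual route to a converse is to quantize the input, treat the quantization error as a disturbance \cite{sahai2006}, and apply the data-rate theorem. This credits each nonzero input with about $\ln(1/\sigma)$ nats of timing information, and so loses a factor $\sigma$. To remove that loss, we show that an input applied too early gains little volume, while a schedule that acts too late is unlikely to succeed.

Suppose that a controller achieves $(\sigma,\gamma)$, and fix $\sigma'>\sigma$. Let $x(0)=0$, deliver all packets, and let the $v(k)$ be independent and uniform on $\Ball$. There is a deterministic time after which $\|x(k)\|\le2\gamma$ holds forever with probability at least $3/4$. We move the time origin there. For all large $T$, the event
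\[
\mathcal E=\Big\{\|x(k)\|\le2\gamma\text{ for }0\le k\le T,\quad \sum_{k=0}^{T-1}\|u(k)\|_0\le\sigma'T\Big\}
\]
then has probability at least $1/2$.

Let $S_k$ be the support of $u(k)$. On $\mathcal E$, equation \eqref{eq:z} gives $\|Gu(k)\|\le C\gamma$ for $k<T$. Expand $Gu(k)$ in a maximal independent subset of $\{g_j:j\in S_k\}$. This shows that, for some $R=C\gamma\ge1$, on $\mathcal E$,
\begin{equation}\label{eq:amp}
z(T)\in R\Ball,\qquad Gu(k)\in\sum_{j\in S_k}[-R,R]\,g_j\quad(0\le k<T).
\end{equation}

A \emph{schedule} is any sequence $S=(S_0,\dots,S_{T-1})$ of subsets of $\{1,\dots,p\}$. With it we associate the symmetric convex bodies
\[
Z_T=R\Ball,\qquad Z_k=F^{-1}\Big(Z_{k+1}+\sum_{j\in S_k}[-R,R]\,g_j\Big).
\]
The body $Z_k$ depends only on $S_k,\dots,S_{T-1}$, and $Z_k\subseteq CR\Ball$ by \eqref{eq:expand}. Let $r_k$ be its inradius, and put $d_k=(\ln r_k)^+$. Define
\[
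K=\sum_{k=0}^{T-1}|S_k|,\qquad D=\sum_{k=0}^{T-1}|S_k|\,d_{k+1},\qquad \Theta=\#\{1\le k\le T:r_k\le1\}.
\]
The quantity $D$ measures how early the schedule acts, and $\Theta$ measures how late it acts.

\begin{lemma}\label{lem:runs}
For every schedule and every $\alpha>0$,
\[
\sum_{k=1}^Te^{-\alpha d_k}\le\Theta+\frac{K+1}{1-e^{-\alpha a_0}} .
\]
\end{lemma}
\begin{proof}
If $S_k=\emptyset$, then $Z_{k+1}=FZ_k\supseteq r_ke^{a_0}\Ball$, so $r_{k+1}\ge e^{a_0}r_k$. Cut $\{1,\dots,T\}$ between $k$ and $k+1$ whenever $S_k\ne\emptyset$. This gives at most $K+1$ intervals. In each of them, the positive values of $d_k$ increase by at least $a_0$ per step, so their terms are bounded by a geometric series. The indices with $d_k=0$ contribute $\Theta$.
\end{proof}

\begin{lemma}\label{lem:volume}
For every schedule,
\[
hT\le K\ln(CR)-D+m\|F\|\,\Theta+C+m\ln(2R).
\]
\end{lemma}
\begin{proof}
Let $X\supseteq r\Ball$ be a symmetric convex body, let $g\ne0$, and let $X'$ be the projection of $X$ on $g^\perp$. The Steiner symmetral of $X$ in the direction $g$ contains a double cone with base $X'$ and half-height $r$. Hence $\vol X\ge(2r/m)\vol_{m-1}X'$, and
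\begin{equation}\label{eq:segment}
\vol(X+[-R,R]g)=\vol X+2R\|g\|\vol_{m-1}X'\le\Big(1+\frac{mR\|g\|}{r}\Big)\vol X .
\end{equation}

Put $V_k=\vol(Z_k+\Ball)$ and $Y=FZ_k$. The body $Z_{k+1}+\Ball$ contains $e^{d_{k+1}}\Ball$, and $e^{d_{k+1}}\le CR$. Applying \eqref{eq:segment} once for each $j\in S_k$ gives
\[
\vol(Y+\Ball)\le(CRe^{-d_{k+1}})^{|S_k|}V_{k+1}.
\]
The body $Y+\Ball$ also contains $e^{d_{k+1}}\Ball$. Therefore
\[
F(Z_k+\Ball)=Y+F\Ball\subseteq(1+\|F\|e^{-d_{k+1}})(Y+\Ball).
\]
Taking volumes, we obtain
\[
MV_k\le\exp\big(m\|F\|e^{-d_{k+1}}\big)\,(CRe^{-d_{k+1}})^{|S_k|}\,V_{k+1}.
\]
Multiply over $k$, use $V_T/V_0\le(2R)^m$, and apply Lemma~\ref{lem:runs} with $\alpha=1$.
\end{proof}

\begin{lemma}\label{lem:prob}
Let $\mathsf P(S)$ be the probability that $\mathcal E$ occurs and the controller uses the schedule $S$. There is $c_0\in(0,1)$, depending only on the plant, such that
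\[
\mathsf P(S)\le2^{K+1}e^{-c_0\Theta}.
\]
\end{lemma}
\begin{proof}
Fix $S$. On the event in question, backward induction from \eqref{eq:z}, \eqref{eq:expand} and \eqref{eq:amp} gives $z(k)\in Z_k+C_1\Ball$, where $C_1=1/(e^{a_0}-1)$.

Suppose that $r_k\le1$. A supporting hyperplane at a point where $r_k\Ball$ touches the boundary of $Z_k$ gives a unit vector $\xi_k$ with $|\xi_k^\top y|\le1$ on $Z_k$. This vector depends only on $S$. Suppose also that $k\ge L$ and $S_{k-L}=\dots=S_{k-1}=\emptyset$, for an integer $L$ chosen below. Then the event in question implies
\begin{equation}\label{eq:slab}
\Big|\xi_k^\top\Big(F^Lz(k-L)+\sum_{i=1}^LF^{i-1}v(k-i)\Big)\Big|\le1+C_1 .
\end{equation}

The event \eqref{eq:slab} is determined by the $v(t)$ with $t<k$. Given all of these except $v(k-L)$, it confines $v(k-L)$ to a slab of width at most $2(1+C_1)e^{-a_0(L-1)}$. Choose $L$ so that every such slab contains at most half of the volume of $\Ball$. Then \eqref{eq:slab} has conditional probability at most $1/2$ given the $v(t)$ with $t<k-L$.

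At least $\Theta-L(K+1)$ indices $k$ satisfy our conditions. At least $\Theta/L-K-1$ of them lie in one residue class modulo $L$. Successive conditioning along that class gives $\mathsf P(S)\le2^{K+1-\Theta/L}$.
\end{proof}

\begin{theorem}\label{th:lower}
There is $c>0$ such that $\gamma^\star(\sigma,N)\ge cM^{1/\sigma}$ for all $\sigma>0$ and $N\ge1$.
\end{theorem}
\begin{proof}
Put $\varepsilon=c_0/4$ and $\alpha=c_0/(2m\|F\|)$. We define a probability distribution $\mathsf Q$ on schedules by drawing $S_{T-1},\dots,S_0$ in this order. Given the later sets, $d_{k+1}$ is known. With probability $1-\varepsilon e^{-\alpha d_{k+1}}$ we take $S_k=\emptyset$. Otherwise we take a uniformly random nonempty subset. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, Lemma~\ref{lem:runs} gives
\[
\mathsf Q(S)\ge(\varepsilon2^{-p})^Ke^{-\alpha D}\exp\Big(-2\varepsilon\sum_{k=1}^Te^{-\alpha d_k}\Big)\ge\exp\Big(-\alpha D-\frac{c_0}2\Theta-C(K+1)\Big).
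\]

We have $\sum_S\mathsf P(S)\ge1/2$ and $\sum_S\mathsf Q(S)=1$. Hence some schedule satisfies $\mathsf P(S)\ge\mathsf Q(S)/2>0$. For this schedule $K\le\sigma'T$, and Lemma~\ref{lem:prob} yields $c_0\Theta/2\le\alpha D+C(K+1)$. By the choice of $\alpha$, this reads
\[
m\|F\|\,\Theta\le D+C(K+1).
\]
Substituting in Lemma~\ref{lem:volume} eliminates both $D$ and $\Theta$:
\[
hT\le\sigma'T\ln(CR)+C+m\ln(2R).
\]
Let $T\to\infty$ and then $\sigma'\downarrow\sigma$. We get $h\le\sigma\ln(C\gamma)$, which is the claim.
\end{proof}

\section{Order-Optimal Sparse PPC}
In this section only, the block $F$ in \eqref{eq:z} also contains the eigenvalues on the unit circle. We still have $|\det F|=M$, and $(F,G)$ is still reachable. We call the plant \emph{hyperbolic} if it has no such eigenvalues, and we use \eqref{eq:expand} only in that case. Admissible disturbances satisfy $\|v(k)\|\le C$. The remaining modes are stable, so it suffices to bound $z$ and $u$. Since $\rho>1$, the Jordan form gives
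\begin{equation}\label{eq:powers}
\sum_{i=0}^{N-1}\|F^i\|\le C\|A^N\| .
\end{equation}

We run a Riccati recursion backward in time and activate an input only when a quadratic form crosses a threshold. The rule is a control counterpart of variance-based triggering in estimation \cite{trimpe2014}. Activations are counted by a determinant, as in online row sampling \cite{cohen2020}.

Fix $\sigma\in(0,1]$ and put $\nu=mp$. For $1\le i\le m$ and $1\le j\le p$, let
\[
\Omega_{ij}=4^{1-i}F^{-i}g_j(F^{-i}g_j)^\top,\qquad \bar X=\sum_{i,j}\Omega_{ij},\qquad \delta=\tfrac12\sqrt{\lambda_{\min}(\bar X)/\nu}.
\]
Reachability gives $\bar X\succ0$. The design parameters are a period $T\ge m$ and an amplitude $\beta\ge\sqrt\nu$. Write $r_k=\sqrt{\lambda_{\min}(X_k)}$. Starting from $X_T=\bar X$, perform the following steps for $k=T-1,\dots,0$.
\begin{enumerate}
\item Set $\varepsilon_k=\delta/r_{k+1}$ if the plant is hyperbolic, and $\varepsilon_k=\sigma/2$ otherwise. Initialize $Y=(1-\varepsilon_k)^2X_{k+1}$ and $S_k=\emptyset$.
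\item For $j=1,\dots,p$ in turn: if $g_j^\top Y^{-1}g_j>1/\nu$, add $j$ to $S_k$ and replace $Y$ by $Y+\beta^2g_jg_j^\top$.
\item Set $Y_k=Y$ and $X_k=F^{-1}Y_k(F^{-1})^\top$.
\end{enumerate}
Put $P_k=X_k^{-1}$. Let $\Phi_k\in\R^{p\times m}$ have $j$-th row $-\beta^2g_j^\top Y_k^{-1}F$ for $j\in S_k$, and zero rows otherwise.

\begin{lemma}\label{lem:riccati}
The recursion is well defined, with $r_k\ge2\delta$, $0<\varepsilon_k\le1/2$ and $P_0\preceq P_T$. For all $z$,
\begin{equation}\label{eq:identity}
(1-\varepsilon_k)^{-2}\|(F+G\Phi_k)z\|_{P_{k+1}}^2+\beta^{-2}\|\Phi_kz\|^2=\|z\|_{P_k}^2 .
\end{equation}
Moreover, $\|X_k\|\le C\beta^2$ if the plant is hyperbolic, and $\|X_k\|\le C\beta^2\sigma^{3-2n}$ otherwise.
\end{lemma}
\begin{proof}
We show by backward induction that $X_k\succeq\Omega_{ij}$ for all $i,j$. This holds for $k=T$. If it holds for $k+1$, averaging gives $X_{k+1}\succeq\bar X/\nu$. Thus $r_{k+1}\ge2\delta$ and $\varepsilon_k\le1/2$. Whether or not $j$ is added in step 2, we have $Y_k\succeq\nu g_jg_j^\top$. Hence
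\begin{equation}\label{eq:floor}
X_k\succeq\nu\Omega_{1j},\qquad X_k\succeq\tfrac14F^{-1}X_{k+1}(F^{-1})^\top ,
\end{equation}
which completes the induction. Since $T\ge m$, iterating \eqref{eq:floor} gives $X_0\succeq\nu\Omega_{ij}$ for all $i,j$. Averaging gives $X_0\succeq\bar X=X_T$.

Put $y=Y_k^{-1}Fz$. Then $(F+G\Phi_k)z=(1-\varepsilon_k)^2X_{k+1}y$. The left side of \eqref{eq:identity} therefore equals
\[
y^\top\Big((1-\varepsilon_k)^2X_{k+1}+\beta^2\sum_{j\in S_k}g_jg_j^\top\Big)y=y^\top Y_ky=\|z\|_{P_k}^2 .
\]

Finally, unroll $Y_k\preceq(1-\varepsilon_k)^2X_{k+1}+\beta^2GG^\top$. In the hyperbolic case, $\sum_i\|F^{-i}\|^2<\infty$ gives the bound on $X_k$. Otherwise, Jordan blocks on the unit circle have size at most $n-1$, so $\|F^{-i}\|\le C(1+i)^{n-2}$. The bound then follows from $\sum_i(1-\sigma/2)^{2i}(1+i)^{2n-4}\le C\sigma^{3-2n}$.
\end{proof}

\begin{lemma}\label{lem:count}
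There is $\beta\le CM^{1/\sigma}$ such that $K=\sum_{k<T}|S_k|\le\sigma T$ for all large $T$.
\end{lemma}
\begin{proof}
Each activation multiplies $\det Y$ by $1+\beta^2g_j^\top Y^{-1}g_j>\beta^2/\nu$. Step 1 multiplies the determinant by at least $e^{-4m\varepsilon_k}$, and step 3 multiplies it by $M^{-2}$. Hence
\begin{equation}\label{eq:det}
K\ln\frac{\beta^2}{\nu}\le2hT+4m\sum_{k<T}\varepsilon_k+\ln\frac{\det X_0}{\det X_T}.
\end{equation}
By Lemma~\ref{lem:riccati}, the last term is bounded independently of $T$.

In the hyperbolic case, $S_k=\emptyset$ implies $r_{k+1}\ge e^{a_0}r_k$. Summing geometric series as in Lemma~\ref{lem:runs} gives $\sum_k\varepsilon_k\le C(K+1)$. In the other case, $\sum_k\varepsilon_k=\sigma T/2$. In both cases $4m\sum_k\varepsilon_k\le C_2(K+1+\sigma T)$, where $C_2$ depends only on the plant.

Choose $\beta$ by $\ln(\beta^2/\nu)=2h/\sigma+2C_2+1$. As $T\to\infty$, inequality \eqref{eq:det} gives
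\[
K(2h/\sigma+C_2+1)\le\sigma T(2h/\sigma+C_2)+O(1),
\]
and the claim follows.
\end{proof}

\begin{theorem}\label{th:upper}
Let $0<\sigma\le1$ and $N\ge1$. There is a periodic linear controller, using neither acknowledgments nor the value of $W$, that achieves $(\sigma,\gamma)$ with
\[
\gamma\le\begin{cases}C\|A^N\|M^{1/\sigma}&\text{if the plant is hyperbolic},\\ C\sigma^{-n}\|A^N\|M^{1/\sigma}&\text{otherwise}.\end{cases}
\]
Its packets contain on average at most $\sigma N$ nonzero entries.
\end{theorem}
\begin{proof}
Choose $\beta$ and $T$ by Lemma~\ref{lem:count}, and write $\bar k=k\bmod T$. We use the standard predictor for an input delay \cite{artstein1982}. Set $u(k)=0$ for $k<N-1$. At time $k$, the controller computes
\[
\hat z(k)=F^{N-1}z(k)+\sum_{i=0}^{N-2}F^{N-2-i}Gu(k+i),\qquad u(k+N-1)=\Phi_{\bar k}\hat z(k),
\]
and sends $U(k)=(u(k),\dots,u(k+N-1))$. Packets agree wherever they overlap, so the applied input does not depend on $l$. Both sparsity claims follow from Lemma~\ref{lem:count}.

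The prediction satisfies $\hat z(k+1)=(F+G\Phi_{\bar k})\hat z(k)+F^{N-1}v(k)$. By \eqref{eq:powers}, the last term has norm at most $\bar v=C\|A^N\|$. Put $V(k)=\|\hat z(k)\|_{P_{\bar k}}$. From \eqref{eq:identity} and $P_0\preceq P_T$ we obtain
\[
V(k+1)\le(1-\varepsilon_{\bar k})V(k)+\frac{\bar v}{r_{\bar k+1}}\le(1-\varepsilon_{\bar k})V(k)+\varepsilon_{\bar k}\bar V .
\]
Here $\bar V=\bar v/\delta$ in the hyperbolic case, and $\bar V=\bar v/(\sigma\delta)$ otherwise. The finitely many $\varepsilon_{\bar k}$ are positive, so $\limsup_kV(k)\le\bar V$.

Finally, $\|u(k+N-1)\|\le\beta V(k)$ by \eqref{eq:identity}, and
\[
\|z(k+N-1)\|\le\|X_{\bar k}\|^{1/2}V(k)+C\|A^N\|
\]
by \eqref{eq:powers}. The bounds on $X_k$ and $\beta$ complete the proof.
\end{proof}

Theorems~\ref{th:lower} and \ref{th:upper} together give the actuation-rate theorem.

\begin{corollary}\label{cor:main}
Fix $N$. Then $\sigma\ln\gamma^\star(\sigma,N)\to\ln M$ as $\sigma\to0$. If the plant is hyperbolic, then $\gamma^\star(\sigma,N)/M^{1/\sigma}$ lies between two positive constants for all $\sigma\in(0,1]$.
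\end{corollary}

\begin{remark}
The $\ell^0$ law of \cite{source} cannot meet any budget $\sigma<1$ in this worst-case sense. Under the stability conditions given there, its first entry satisfies $\|Ax+Bu_0(x)\|_P\le\|x\|_P$ for a fixed $P\succ0$. Since $\rho>1$, there are arbitrarily small $x$ with $\|Ax\|_P>\|x\|_P$, and hence with $u_0(x)\ne0$. For such $x$, the constant disturbance $x-Ax-Bu_0(x)$ is admissible. In the absence of dropouts it holds the state at $x$, so the input is never zero. The time-varying weights in \eqref{eq:identity} avoid this obstruction.
\end{remark}

When the budget allows a few nonzero inputs per packet length, it pays to act as soon as a packet gets through.

\begin{theorem}\label{th:dense}
We have $\gamma^\star(\sigma,N)\ge c\|A^N\|$ for all $\sigma>0$ and $N\ge1$. If $\sigma N\ge2n$, a controller that uses acknowledgments achieves $(\sigma,C\|A^N\|)$.
\end{theorem}
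\begin{proof}
For the lower bound, deliver packets only at multiples $k$ of $N$, and set $w=0$ at all other times. Then $x(k+N)$ is $A^{N-1}w(k)$ plus a vector that does not depend on $w(k)$. A suitable $w(k)$ gives $\|x(k+N)\|\ge\|A^{N-1}\|$.

For the upper bound, select $m$ independent columns of $[F^{m-1}G\ \cdots\ G]$. They define a linear map from a state to a \emph{burst}: an input sequence of length $m$, supported on $m$ fixed entries, that steers this state to zero.

Call a time a \emph{start} if it is a multiple of $N$ or the first delivery time in a block $[iN,(i+1)N)$. Let $r$ be the first delivery time after $k$, and let $\tau(k)$ be the first start that is at least $r$. If $r$ is a start, then $\tau(k)=r\le k+N$. Otherwise the block of $r$ contains a delivery at or before $k$. In that case $\tau(k)$ is the next multiple of $N$, and again $\tau(k)\le k+N$.

At time $\tau(k)$, launch the burst that cancels $F^{\tau(k)-k-1}v(k)$, and superpose the bursts for all $k$. The initial state is treated as $v(-1)$. This rule can be implemented. At time $r$, the controller knows $v(k)$ for all $k<r$. Assuming that $U(r)$ is delivered, it also knows the corresponding $\tau(k)$, and it writes the sum of those bursts into $U(r)$. The bursts with $k\ge r$ do not begin before the next delivery.

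There are at most two starts per block, so the average number of nonzero entries is at most $2m/N\le\sigma$. Each $v(k)$ evolves freely for at most $N-1$ steps and is removed in $m$ further steps. Summing these responses with \eqref{eq:powers} shows that $z$ and $u$ are eventually bounded by $C\|A^N\|$.
\end{proof}

\section{The Joint Cost of Sparsity and Data Loss}
We now examine whether the factor $\|A^N\|$ in Theorem~\ref{th:upper} is necessary when $\sigma N$ is small. The difficulty is that a controller may move its inputs in response to the dropouts, as in Theorem~\ref{th:dense}. We show that a nearly optimal single-input controller cannot profit much from this. When the unstable modes grow at different rates, the state reveals when the controller will act, and the channel can drop the packets just before that time.

Let $p=1$, and let $F$ again contain only the unstable eigenvalues $\lambda_1,\dots,\lambda_m$. Order them so that $a_i=\ln|\lambda_i|$ satisfies $a_1\ge\dots\ge a_m>0$, and put $a_{m+1}=0$. Thus $a_1=\ln\rho$ and $\sum_{i=1}^ma_i=h$. We need lower bounds on generalized Vandermonde determinants. Related determinants arise in Kalman filtering with erasures \cite{park2011}.

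\begin{definition}
The matrix $A$ is \emph{nonresonant} if the following two conditions hold.
\begin{enumerate}
\item Its unstable eigenvalues are simple, and two of them have equal modulus only if they are conjugate.
\item There is $C_0$ such that, for $\iota\in\{1,2\}$ with $\iota\le m$ and all integers $1\le s_\iota<\dots<s_m$,
\begin{equation}\label{eq:nonres}
\big|\det[\lambda_i^{-s_j}]_{i,j=\iota}^m\big|\ge(1+s_m)^{-C_0}\exp\Big(-\sum_{i=\iota}^ma_is_i\Big).
\end{equation}
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:generic}
Lebesgue almost every $A\in\R^{n\times n}$ with $\rho>1$ is nonresonant.
\end{lemma}
\begin{proof}
Almost every matrix has simple eigenvalues. Near such a matrix the eigenvalue map is a smooth submersion, so preimages of null sets are null. Hence condition 1 holds almost everywhere. For condition 2, we may fix which indices form conjugate pairs, and fix the signs of the real eigenvalues. It suffices to prove \eqref{eq:nonres} for almost all arguments and almost every vector $\mathbf a$ of distinct logarithmic moduli.

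Almost every argument $\theta$ satisfies $\inf_{s\ge1}s^2|\sin(s\theta)|>0$, where $s$ ranges over the integers. Fix such arguments and any $\mathbf a$, and consider the logarithmic moduli $t\mathbf a$ for $t\in[1,2]$. Constants in this proof may depend on these fixed data. After division by the exponential in \eqref{eq:nonres}, the determinant has the form
\[
\phi(t)=c_*+\sum_{j=1}^Jc_je^{-\nu_jt},\qquad J\le m!\,.
\]
The term $c_*$ collects the permutations that preserve the moduli. Its modulus is a product of factors $2|\sin((s_{i+1}-s_i)\theta)|$, one for each conjugate pair, so $|c_*|\ge c(1+s_m)^{-m}$. Any other permutation $\pi$ has the exponent
\[
\sum_{k=\iota}^m(a_k-a_{k+1})\sum_{i=\iota}^k(s_{\pi(i)}-s_i).
\]
The inner sums are nonnegative integers, and one of them is positive at an index $k<m$ with $a_k>a_{k+1}$. Thus $\nu_j\ge c$ for all $j$.

Put $f=\operatorname{Re}(\phi/c_*)$, and let $0<\eta<1$. If $J=0$, then $f=1$. Otherwise, suppose that $|f|<\eta$ on a closed subinterval of $[1,2]$ of length $J\ell$. Let $\mathsf T$ be the shift by $\ell$. The operator $\prod_j(\mathsf T-e^{-\nu_j\ell})$ annihilates the nonconstant terms of $f$. It follows that $\prod_j(1-e^{-\nu_j\ell})\le2^J\eta$, so $\ell\le C\eta^{1/m!}$. By Rolle's theorem, each of $f\pm\eta$ has at most $J$ real zeros. Hence $\{t\in[1,2]:|f(t)|<\eta\}$ consists of at most $2J+1$ intervals and has measure at most $C\eta^{1/m!}$.

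With $\eta=(1+s_m)^{-(m+1)m!}$, these measures are summable over all tuples. By the Borel--Cantelli lemma, for almost every $t$ all but finitely many tuples have $|f(t)|\ge\eta$. For almost every $t$, no tuple has $f(t)=0$. This gives \eqref{eq:nonres} for some $C_0$. Since $\mathbf a$ was arbitrary, integration along rays completes the proof.
\end{proof}

For the rest of this section, let $A$ be nonresonant and $N\ge2$, and suppose that a controller achieves $(\sigma,\gamma)$. There is $R=C\gamma$ such that, on every trajectory, $\|z(k)\|\le R$ and $|u(k)|\le R$ for all large $k$. Put $\Gamma=\ln R$. Theorem~\ref{th:lower} gives $\Gamma\ge h/\sigma-C$. By requiring $\sigma N\le c$ with $c$ small, we may therefore assume that $1/\Gamma$ and $N/\Gamma$ are smaller than any given constant depending on the plant. We do so without further comment.

Put $\Lambda=\lceil2\Gamma/a_m\rceil$. A \emph{tuple} is now a sequence of integers $1\le s_1<\dots<s_m\le\Lambda$. With $s_0=0$, define
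\[
E_k=\sum_{i=1}^ka_i(s_i-s_{i-1}),\qquad\text{so that}\qquad E_m=\sum_{i=1}^m(a_i-a_{i+1})s_i .
\]

\begin{lemma}\label{lem:dual}
For every tuple, the vectors $F^{-s_j}G$ form a basis of $\R^m$. The dual basis $f_1,\dots,f_m$ of row vectors satisfies, for all $s\ge s_m$,
\[
\|f_k\|\ge\Gamma^{-C}e^{E_k},\qquad \|f_kF^{-s}\|\le\Gamma^Ce^{E_k-E_m-a_m(s-s_m)}\le\Gamma^Ce^{-a_m(s-s_k)} .
\]
\end{lemma}
\begin{proof}
By reachability, a fixed complex change of basis gives $F=\operatorname{diag}(\lambda_i)$ and $G=(1,\dots,1)^\top$. The matrix $\mathcal V=[\lambda_i^{-s_j}]$ is invertible by \eqref{eq:nonres}. The $i$-th entry of $f_k$ is $\pm\mathcal V_{ik}/\det\mathcal V$, where $\mathcal V_{ik}$ is the minor without row $i$ and column $k$.

The rearrangement inequality gives $|\det\mathcal V|\le m!\exp(-\sum_ia_is_i)$. Together with \eqref{eq:nonres} for $\mathcal V_{1k}$, this proves the first bound.

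Next, $\lambda_i^{-s}\mathcal V_{ik}$ is a signed sum of terms of the determinant in which $s_k$ is removed and $s$ is appended. By rearrangement, each term has modulus at most
\[
\exp\Big(-\sum_{j<k}a_js_j-\sum_{k\le j<m}a_js_{j+1}-a_ms\Big).
\]
Divide by the lower bound \eqref{eq:nonres} for $|\det\mathcal V|$. The remaining bounds follow from
\[
\sum_{k\le j<m}a_j(s_{j+1}-s_j)\ge E_m-E_k\ge a_m(s_m-s_k).\qedhere
\]
\end{proof}

We next choose the disturbance. A \emph{pulse} is a time at which the applied input is nonzero.

\begin{lemma}\label{lem:dist}
There are an integer $L\le C\ln\Gamma$, a number $\Gamma'\in[\Gamma+a_1L,\,\Gamma+C\ln\Gamma]$, and a causal rule for choosing $v(k)\in\Ball$ with the following properties, whatever the channel does.
\begin{enumerate}
\item Let $\tau$ be a large multiple of $L$, and suppose that no packet is delivered in $(\tau,\tau+i]$, where $i\ge0$. Take a tuple with $s_1>i$ and an integer $s>s_m$. If all pulses in $(\tau+i,\tau+s)$ are among the times $\tau+s_j$, then for $1\le k\le m$,
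\begin{equation}\label{eq:key}
e^{E_m}\le\Gamma^C\Big(|u(\tau+s_k)|\,e^{E_m-E_k}+Re^{-a_m(s-s_m)}\Big).
\end{equation}
\item Let $\theta\le t$ be large times, and suppose that no packet is delivered in $(\theta,t]$. Then the first $m$ pulses $t_1'<\dots<t_m'$ after $t$ exist and satisfy
\begin{equation}\label{eq:spread}
\sum_{k=1}^m(a_k-a_{k+1})(t_k'-\theta)\le\Gamma' .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\eta=\Gamma^{-m-2}$, and choose $L\le C\ln\Gamma$ with $\sum_{t\ge L}e^{-a_0t}\le\eta$. Set $v(t)=0$ unless $L$ divides $t$.

Let $\tau$ be a multiple of $L$. Once $l(\tau)$ is known, let $\bar u_t$ be the buffered input for time $\tau+t$, or zero if there is none. For $0\le i<N$, the vector
\[
y_i=z(\tau+1)+\sum_{t=1}^iF^{-t}G\bar u_t
\]
equals $v(\tau)$ plus a vector that is already determined. For each $i$, each tuple and each $k$, the inequality $|f_ky_i|<2\eta\|f_k\|$ confines $v(\tau)$ to a slab of width $4\eta$. There are at most $Nm\Lambda^m\le C\Gamma^{m+1}$ such slabs, so they do not cover $\Ball$. Choose $v(\tau)\in\Ball$ outside all of them.

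In the situation of part 1, equation \eqref{eq:z} gives
\[
F^{1-s}z(\tau+s)=y_i+\sum_{j=1}^mF^{-s_j}Gu(\tau+s_j)+\sum_{t=1}^{s-1}F^{-t}v(\tau+t).
\]
The last sum has norm at most $\eta$. Applying $f_k$ gives
\[
\eta\|f_k\|\le|u(\tau+s_k)|+R\|f_kF^{1-s}\| ,
\]
and Lemma~\ref{lem:dual} yields \eqref{eq:key}.

For part 2, let $\tau$ be the first multiple of $L$ with $\tau\ge\theta$, and put $i=(t-\tau)^+<N$. Take $k=m$ and $s=s_m+1$ in \eqref{eq:key}. We get $E_m\le\Gamma_1:=\Gamma+C\ln\Gamma$ for every tuple with $s_1>i$ that includes all pulses in $(\tau+i,\tau+s_m]$.

If $(\tau+i,\tau+\Lambda]$ contained fewer than $m$ pulses, we could complete them to such a tuple with $s_m=\Lambda$. This would give $E_m\ge a_m\Lambda\ge2\Gamma>\Gamma_1$, a contradiction. Hence the first $m$ pulses after $\tau+i$ define a tuple. Since $\tau+i\ge t$, we have $t_k'\le\tau+s_k\le\theta+L+s_k$. This proves \eqref{eq:spread} with $\Gamma'=\Gamma_1+a_1L$.
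\end{proof}

We use this disturbance from now on. Let $t_1<t_2<\cdots$ be the pulses. Call the index $j$ \emph{stale} if the $N-1$ packets sent in $(t_j-N+1,t_j]$ are all dropped. Define
\[
e_j=\Gamma'-\sum_{k=1}^ma_k(t_{j+k}-t_{j+k-1}),\qquad b=a_1(N-1).
\]
Apply \eqref{eq:spread} with $t=t_j$, taking $\theta=t_j$ in general and $\theta=t_j-N+1$ for stale $j$. For large $j$ we obtain
\begin{equation}\label{eq:slack}
0\le e_j\le\Gamma',\qquad t_{j+m}-t_j\le\Lambda,\qquad e_j\ge b\ \text{ if $j$ is stale}.
\end{equation}

We now construct a channel that makes many indices stale when $a_1>a_m$. Let $q=2$ if no unstable eigenvalue is real, and $q=1$ otherwise. Then $q$ divides $m$, $m\ge2q$ and $h\ge qa_1$. Put
\[
\Delta=\frac{q\Gamma'}h,\qquad H=\Big\lfloor\frac\Delta2\Big\rfloor,\qquad \kappa=\frac{a_m}{5h},\qquad \omega=\frac{\kappa}{2a_1},\qquad \varepsilon=\min\Big\{\frac{a_m\omega}{2h},\frac{\omega}{4m}\Big\},\qquad \vartheta=Re^{-\kappa\Gamma}.
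\]
Note that $\varepsilon\Gamma\le\omega\Gamma\le\Delta/10$ and $\max\{2N,m\}\le H\le\Lambda$.

A \emph{plan} at time $\theta$ is a vector $\tilde u\in\R^H$ with
\[
\|\tilde u\|_0\le q,\qquad \Big\|F^Hz(\theta+1)+\sum_{t=1}^HF^{H-t}G\tilde u_t\Big\|\le2R .
\]
After delivering the packet of time $\theta$, the channel observes $z(\theta+1)$ and selects a plan, if one exists. It \emph{forecasts} a pulse at each time $\theta+t$ with $1\le t\le N-1$ and $|\tilde u_t|\ge\vartheta$. The forecast pulses are numbered in continuation of the actual pulses up to time $\theta$. If a pulse with index divisible by $q$ is forecast at $\theta+N-1$, the channel drops the packets in $(\theta,\theta+N-1]$ and delivers the next one. Otherwise it delivers the packet of time $\theta+1$. This rule is causal and admissible.

Put $\delta_j=t_{j+q}-t_j-\Delta$. Call $j$ \emph{regular} if $|\delta_i|\le\varepsilon\Gamma$ whenever $|i-j|\le2m$.

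\begin{lemma}\label{lem:stale}
Suppose that $a_1>a_m$. Every large regular index $j$ divisible by $q$ is stale.
\end{lemma}
\begin{proof}
\emph{Step 1: plans nearly coincide.} This is a quantitative form of the uniqueness of sparse representations \cite{donoho2003}. The difference of two plans has at most $2q\le m$ nonzero entries, so it is supported on a tuple in $[1,H]$. Its entry at $s_k$ equals $f_kF^{-H}y$ for some $y$ with $\|y\|\le4R$. For $t\le H/2$, Lemma~\ref{lem:dual} bounds its entry at $t$ by
\[
4\Gamma^CRe^{-a_mH/2}<\vartheta ,
\]
where we used $a_mH/2\ge a_m\Gamma/(4h)-C$.

\emph{Step 2: $|u(t_i)|\ge2\vartheta$ whenever $|i-j|<q$.} Put $i'=i$ if $t_{i+1}-t_i\ge\omega\Gamma$, and $i'=i+1$ otherwise. The second case requires $q=2$. By regularity, in both cases
\[
t_{i'}-t_i\le\omega\Gamma\le t_{i'+1}-t_{i'} .
\]
Put $i_0=i'-m$. By regularity, the gaps $t_{i_0+1}-t_{i_0}$ and $t_{i'+1}-t_{i'}$ differ by at most $2m\varepsilon\Gamma\le\omega\Gamma/2$. So the first of them exceeds $L$, and the first multiple $\tau\ge t_{i_0}$ of $L$ precedes $t_{i_0+1}$.

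Apply \eqref{eq:key} with an empty dropout interval, with $s_r=t_{i_0+r}-\tau$ for $1\le r\le m$, with $s=t_{i'+1}-\tau$, and with $k=i-i_0$. Grouping the terms of $e_{i_0}$ in blocks of $q$ gives $e_{i_0}\le h\varepsilon\Gamma$. Hence $E_m\ge\Gamma'-e_{i_0}-a_1L\ge\Gamma-h\varepsilon\Gamma$. Also $E_m-E_k\le a_1\omega\Gamma=\kappa\Gamma/2$. Thus
\[
Re^{-h\varepsilon\Gamma}\le\Gamma^C\big(|u(t_i)|e^{\kappa\Gamma/2}+Re^{-a_m\omega\Gamma}\big).
\]
Since $h\varepsilon\le a_m\omega/2\le\kappa/4$, it follows that $|u(t_i)|\ge\frac12\Gamma^{-C}Re^{-3\kappa\Gamma/4}\ge2\vartheta$.

\emph{Step 3: the forecasts are exact.} Let $t_j-2N\le\theta<t_j$. By regularity, $(\theta,\theta+H]$ contains at most $q$ pulses, and their indices satisfy $|i-j|<q$. The disturbances in this interval contribute at most $Ce^{a_1H}\le Ce^{\Gamma'/2}\le R$ to $z(\theta+H+1)$. The actual input on the interval is therefore a plan. By Steps 1 and 2, a forecast made at time $\theta$ lists exactly the actual pulses in $(\theta,\theta+N-1]$.

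No pulse with index divisible by $q$ lies in $[t_j-N+1,t_j)$. Hence no run of dropouts is triggered at a time in $[t_j-2N+2,\,t_j-N]$. Runs triggered earlier end by time $t_j-N$. So the packet of time $t_j-N+1$ is delivered, and the forecast made at that time causes the next $N-1$ packets to be dropped.
\end{proof}

\begin{theorem}\label{th:joint}
Let $p=1$ and let $A$ be nonresonant, which is true for almost every $A$ with $\rho>1$. There are $c,C>0$ such that, whenever $\sigma N\le c$,
\[
-C\ln\frac1\sigma-C\sigma N^2\ \le\ \ln\gamma^\star(\sigma,N)-\frac{\ln M}{\sigma}-N\ln\rho\ \le\ C\ln\frac1\sigma .
\]
If $A$ has a real unstable eigenvalue, or only two unstable eigenvalues, the term $C\sigma N^2$ can be omitted.
\end{theorem}
\begin{proof}
The statement about almost every $A$ is Lemma~\ref{lem:generic}. The upper bound follows from Theorem~\ref{th:upper}, because $\|A^N\|\le C\rho^N$. For $N=1$, the lower bound follows from Theorem~\ref{th:lower}. For $N\ge2$ we show that
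\begin{equation}\label{eq:goal}
\Gamma'\ge\frac h\sigma+b-C\frac{b^2}{\Gamma},
\end{equation}
where the last term is needed only if $a_1>a_m$ and $q=2$. This suffices. If $\Gamma\ge h/\sigma+a_1N$, there is nothing to prove. Otherwise $\ln\Gamma\le C\ln(1/\sigma)$, and $b^2/\Gamma\le C\sigma N^2$ by Theorem~\ref{th:lower}.

\emph{Case 1: $a_1=a_m$.} Put $T=\lfloor\Gamma'/a_1\rfloor-N+1\ge N$. For each multiple $\theta$ of $T$, drop the packets in $(\theta,\theta+N-1]$, and deliver all others. By \eqref{eq:spread}, every late interval $(\theta+N-1,\theta+N-1+T]$ contains at least $m$ pulses. Hence $\sigma\ge m/T$. Since $h=ma_1$, this gives $\Gamma'\ge h/\sigma+b$.

\emph{Case 2: $a_1>a_m$.} Use the forecasting channel. Put $m'=m/q$ and $\alpha_k=a_{q(k+1)}$ for $0\le k<m'$, and let $\alpha_{m'}=0$. Then $\sum_k\alpha_k=h/q$, and
\begin{equation}\label{eq:conv}
-e_j=\sum_{k=0}^{m'-1}\alpha_k\,\delta_{j+qk}.
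\end{equation}

We claim that $\chi(\zeta)=\sum_k\alpha_k\zeta^k$ has no zero with $|\zeta|\le1$. This is the Enestr\"om--Kakeya argument \cite{anderson1979}. We have
\[
(1-\zeta)\chi(\zeta)=\sum_{k=1}^{m'}(\alpha_{k-1}-\alpha_k)(1-\zeta^k),
\]
and every term has nonnegative real part. A zero must therefore satisfy $\zeta^k=1$ whenever $\alpha_{k-1}>\alpha_k$. If $q=2$, this applies to $k=1$. If $\lambda_i$ is real, it gives $\zeta^{i-1}=\zeta^i=1$. In both cases $\zeta=1$, but $\chi(1)>0$. This proves the claim.

Hence $1/\chi(\zeta)=\sum_{i\ge0}\psi_i\zeta^i$ with geometrically decaying coefficients. The sequence $\delta_j$ is bounded by \eqref{eq:slack}, so \eqref{eq:conv} gives $\delta_j=-\sum_i\psi_ie_{j+qi}$. For large $j$ it follows that
\[
|\delta_j|\le Cb+\sum_{i\ge0}|\psi_i|\,(e_{j+qi}-b)^+ ,\qquad\text{where } Cb\le\varepsilon\Gamma/2 .
\]
In the rest of the proof, $O(1)$ denotes terms that stay bounded as $J\to\infty$. Put $\Xi_J=\sum_{j\le J}(e_j-b)^+$. Summing the last inequality shows that the number $I_J$ of irregular indices $j\le J$ satisfies
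\begin{equation}\label{eq:irregular}
I_J\le C\,\Xi_J/\Gamma+O(1).
\end{equation}

Put $\Sigma_J=J\Gamma'-ht_J$. By telescoping in \eqref{eq:conv}, the sum of the $e_j$ with $j\le J$ in any one residue class modulo $q$ is $\Sigma_J/q+O(1)$. The sparsity budget gives
\begin{equation}\label{eq:budget}
\limsup_{J\to\infty}\Sigma_J/J\le\Gamma'-h/\sigma .
\end{equation}

Suppose that $q=1$. Write $e_j=\min\{e_j,b\}+(e_j-b)^+$. By Lemma~\ref{lem:stale}, \eqref{eq:slack} and \eqref{eq:irregular},
\[
\Sigma_J\ge b(J-I_J)+\Xi_J-O(1)\ge bJ+(1-Cb/\Gamma)\,\Xi_J-O(1)\ge bJ-O(1).
\]
Suppose that $q=2$. Summing over even indices gives $\Sigma_J/2\ge b(J/2-I_J)-O(1)$. Since $\Xi_J\le\Sigma_J+O(1)$, we obtain
\[
(1+Cb/\Gamma)\,\Sigma_J\ge bJ-O(1).
\]
In each case, \eqref{eq:budget} now yields \eqref{eq:goal} in the stated form.
\end{proof}

\section{Example}
Consider $A=\operatorname{diag}(3,2)$ and $B=[1\ \ 1]^\top$, so that $M=6$ and $\rho=3$. Take $N=1$ first. A natural sparse design applies a two-step deadbeat burst once every $\lceil2/\sigma\rceil$ steps. The first mode then grows freely between bursts, and the ultimate bound has order $9^{1/\sigma}$. By Corollary~\ref{cor:main}, the optimal order is $6^{1/\sigma}$. Thus the placement of the nonzero inputs changes the bound by an exponential factor.

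This plant is nonresonant, because
\[
3^{-s_1}2^{-s_2}-3^{-s_2}2^{-s_1}=3^{-s_1}2^{-s_2}\big(1-(2/3)^{s_2-s_1}\big)\ge\tfrac13\,3^{-s_1}2^{-s_2}.
\]
For $\sigma N\le c$, Theorems~\ref{th:upper} and \ref{th:joint} give
\[
\sigma^C\,3^N6^{1/\sigma}\le\gamma^\star(\sigma,N)\le C\,3^N6^{1/\sigma}.
\]
For $\sigma N\ge4$, Theorem~\ref{th:dense} shows that the order is only $3^N$. The product form therefore fails without a restriction on $\sigma N$.

Now keep $A$ and take $B=I$. For fixed $N$, the second actuator leaves the order $6^{1/\sigma}$ unchanged. It does help against data loss. Apply Theorem~\ref{th:upper} to each scalar mode with the budget $\sigma_i=a_i/(\Gamma-Na_i)$, where $\Gamma>Na_1$ solves $\sigma_1+\sigma_2=\sigma$. For small $\sigma N$ this gives
\[
\ln\gamma^\star\le\Gamma+C=\frac{\ln6}{\sigma}+N\,\frac{(\ln3)^2+(\ln2)^2}{\ln6}+O(1+\sigma N^2).
\]
The coefficient of $N$ is about $0.94$, whereas $\ln3\approx1.10$. Hence Theorem~\ref{th:joint} does not extend to all multi-input plants.

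\section{Conclusion}
For a stabilizable unstable plant and a fixed dropout bound, the best ultimate bound under the sparsity budget $\sigma\le1$ has order $M^{1/\sigma}$. This is exact up to constants when no eigenvalue lies on the unit circle, and up to a polynomial factor otherwise. A periodic linear controller attains these bounds. For almost every single-input plant, the penalties of sparsity and data loss multiply when $\sigma N$ is small, with the accuracy stated in Theorem~\ref{th:joint}. With acknowledgments, the sparsity penalty is only a constant factor once $\sigma N\ge2n$. We have not determined the exact exponent between these two regimes, nor the exact polynomial correction caused by eigenvalues on the unit circle.

\begin{thebibliography}{99}

\bibitem{quevedo2007}
D.~E. Quevedo, E.~I. Silva, and G.~C. Goodwin, ``Packetized predictive control over erasure channels,'' in \emph{Proc. American Control Conference}, 2007.

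\bibitem{quevedo2011}
D.~E. Quevedo, J.~{\O}stergaard, and D.~Ne\v{s}i\'c, ``Packetized predictive control of stochastic systems over bit-rate limited channels with packet loss,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~12, 2011.

\bibitem{nagahara2016}
M.~Nagahara, D.~E. Quevedo, and D.~Ne\v{s}i\'c, ``Maximum hands-off control: A paradigm of control effort minimization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~3, 2016.

\bibitem{siami2021}
M.~Siami, A.~Olshevsky, and A.~Jadbabaie, ``Deterministic and randomized actuator scheduling with guaranteed performance bounds,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~4, 2021.

\bibitem{nishida2026}
S.~Nishida and K.~Okano, ``Linear quadratic control with event-based control actions: Performance beyond periodic control,'' arXiv:2611.27416, 2026.

\bibitem{ballotta2026}
L.~Ballotta, G.~Joseph, W.~Abbas, S.~M. Fosson, C.~R. Murthy, M.~Nagahara, A.~Olshevsky, K.~Poe, and R.~Vidal, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.

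\bibitem{nagahara2014}
M.~Nagahara, D.~E. Quevedo, and J.~{\O}stergaard, ``Sparse packetized predictive control for networked control over erasure channels,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~7, 2014.

\bibitem{source}
M.~Barforooshan, M.~Nagahara, and J.~{\O}stergaard, ``Sparse packetized predictive control of disturbed plants over channels with data loss,'' arXiv:2108.08681, 2021.

\bibitem{barforooshan2022}
M.~Barforooshan, J.~{\O}stergaard, and M.~Nagahara, ``Feedback stabilization robust against communication constraints for disturbed linear plants via sparse packetized predictive control,'' \emph{IFAC-PapersOnLine}, vol.~55, no.~25, pp.~247--252, 2022.

\bibitem{tatikonda2004}
S.~Tatikonda and S.~Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~7, 2004.

\bibitem{nair2004}
G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.

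\bibitem{pearson2017}
J.~Pearson, J.~P. Hespanha, and D.~Liberzon, ``Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~5, 2017.

\bibitem{khojasteh2018}
M.~J. Khojasteh, M.~Hedayatpour, J.~Cort\'es, and M.~Franceschetti, ``Exploiting timing information in event-triggered stabilization of linear systems with disturbances,'' arXiv:1805.01969, 2018.

\bibitem{antunes2023}
D.~J. Antunes and J.~P. Hespanha, ``Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate,'' arXiv:2310.17033, 2023.

\bibitem{sahai2006}
A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.

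\bibitem{trimpe2014}
S.~Trimpe and R.~D'Andrea, ``Event-based state estimation with variance-based triggering,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~12, 2014.

\bibitem{cohen2020}
M.~B. Cohen, C.~Musco, and J.~Pachocki, ``Online row sampling,'' \emph{Theory of Computing}, vol.~16, 2020.

\bibitem{artstein1982}
Z.~Artstein, ``Linear systems with delayed controls: A reduction,'' \emph{IEEE Trans. Autom. Control}, vol.~27, no.~4, 1982.

\bibitem{park2011}
S.~Y. Park and A.~Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' in \emph{Proc. American Control Conference}, 2011.

\bibitem{donoho2003}
D.~L. Donoho and M.~Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~100, no.~5, 2003.

\bibitem{anderson1979}
N.~Anderson, E.~B. Saff, and R.~S. Varga, ``On the Enestr\"om--Kakeya theorem and its sharpness,'' \emph{Linear Algebra Appl.}, vol.~28, 1979.

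\end{thebibliography}
\end{document}
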